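# On the prevalence of bad local valleys in calibrated surrogates for ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Calauzènes and Usunier proved that if square loss regression is inconsistent for a ranking loss, then every bounded, Lipschitz, calibrated score-and-sort surrogate has bad local valleys on a set of label distributions of nonzero measure. We ask *how large this set has to be*. The answer depends on whether the surrogate treats the items symmetrically. For the Average Precision with binary relevance, the proportion of distributions with a bad valley tends to one with the number of items, uniformly over all symmetric calibrated surrogates. For every symmetric ranking loss for which regression is inconsistent, there is a constant $c>0$ such that every symmetric calibrated surrogate has, on a proportion at least $c$ of the distributions, a valley whose rankings all have regret at least $c$. Neither bound requires any regularity. Without symmetry both fail: with at least three items, a bounded Lipschitz calibrated surrogate can make the proportion arbitrarily small.

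## 1 Introduction

Most ranking systems learn one score per item by minimizing a surrogate loss, and then sort the scores. The surrogate is calibrated if its near-minimizers sort into optimal rankings. No convex surrogate is calibrated for the Average Precision (AP), the Expected Reciprocal Rank (ERR) or the pairwise disagreement [3, 4]. Calauzènes and Usunier [2] showed that a convex calibrated surrogate exists only when square loss regression is calibrated. In all other cases, they proved that each bounded Lipschitz calibrated surrogate has bad local valleys on a set of label distributions of nonzero Lebesgue measure.

Their bound on this measure depends on the surrogate. Their simulations, on uniformly sampled distributions, suggest that bad valleys are common for the AP and the ERR. The simulations use one surrogate, and the authors conjecture that the difficulty extends to others [2, App. H.1]. We study the following question: *can a well-designed calibrated surrogate make bad local valleys rare?*

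Section 3 gives the mechanism behind our lower bounds. We identify pairs of distributions, determined by the ranking loss alone, at one of which every symmetric calibrated surrogate has a bad valley. For a symmetric ranking loss, such pairs exist exactly when regression is inconsistent. This gives bounds on measure and regret that do not depend on the surrogate.

Section 4 contains our main result. For the AP, every symmetric calibrated surrogate has bad valleys on a proportion $1-o(1)$ of the distributions as the number of items grows. We then show that an asymmetric surrogate can bring this proportion arbitrarily close to zero. Thus, under the hypotheses of [2], "nonzero measure" cannot be replaced by any positive constant. Under symmetry, it can be replaced for the AP by "almost full measure".

Probabilities of spurious minima are usually estimated for one given objective, as in [7]. Our bounds hold for a whole class of objectives. To our knowledge, [2, Th. 12] is the strongest earlier bound on this measure for calibrated ranking surrogates.

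## 2 Preliminaries: ranking losses, symmetry and local valleys

### 2.1 Ranking losses and calibration

We use the framework of [2]. A ranking $\sigma\in\mathfrak S_n$ places item $\sigma(k)$ at position $k$. We write $i\succ_\sigma j$ if $i$ is above $j$. The label set $\mathcal Y$ is finite, $\mathcal Q$ is the simplex of distributions on $\mathcal Y$, and $\lambda$ is the uniform probability measure on $\mathcal Q$.

A task loss $L:\mathcal Y\times\mathfrak S_n\to\mathbb R$ and a surrogate $\Phi:\mathcal Y\times\mathbb R^n\to\mathbb R_+$ have inner risks
$$\ell(q,\sigma)=\sum_y q_yL(y,\sigma),\qquad \phi(q,s)=\sum_yq_y\Phi(y,s).$$
We extend $\ell$ linearly to all $q\in\mathbb R^{\mathcal Y}$. The *regret* of $\sigma$ is $\ell(q,\sigma)-\min\ell(q,\cdot)$. The set $\operatorname{argsort}(s)$ consists of all rankings along which $s$ is nonincreasing.

**Calibration.** The surrogate is *calibrated* if, for every $q$, there is $\delta>0$ such that $\phi(q,s)\le\inf\phi(q,\cdot)+\delta$ implies that every ranking in $\operatorname{argsort}(s)$ is optimal. The loss is *compatible with expected utility* (CEU) if $\|s-u(y)\|^2$ is calibrated for some $u:\mathcal Y\to\mathbb R^n$.

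**Local valleys.** A *local valley* is a connected component of a strict sublevel set of $\phi(q,\cdot)$. It is *bad* if the infimum of $\phi(q,\cdot)$ on it exceeds the global infimum. Its *rankings* are those obtained by sorting its points.

### 2.2 Symmetry

Renaming the items acts on rankings by composition and on scores by $(\pi s)_{\pi(i)}=s_i$. We assume that it also acts on $\mathcal Y$, as it does on relevance vectors and preference graphs. We call $L$ and $\Phi$ *symmetric* if
$$L(\pi y,\pi\sigma)=L(y,\sigma),\qquad \Phi(\pi y,\pi s)=\Phi(y,s)$$
for all $\pi\in\mathfrak S_n$. The usual metrics and surrogates are symmetric. So is the calibrated Plackett–Luce smoothing of a symmetric loss [2, Prop. 11].

A symmetric $L$ is a *ranking loss* if there are distributions $q^{(1)},\dots,q^{(n)}$ and a strictly increasing function $w$ such that $\ell(q^{(i)},\sigma)=w(\sigma^{-1}(i))$. For symmetric losses, this is [2, Def. 3]. We use the following result.

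**Theorem 1** ([2, Th. 6 and Prop. 9]). *If a ranking loss is not CEU, then for some $q$ the optimal rankings induce a disconnected subgraph of the graph of adjacent transpositions. If it is CEU, then $\|s-\tilde u(y)\|^2$ is calibrated, where $\tilde u_i(y)=-\sum_{\sigma:\sigma(1)=i}L(y,\sigma)$.*

## 3 Conflicts and bad local valleys

Let $L$ be symmetric. Fix distinct items $i,j$, let $\tau$ be their transposition, and define
$$\Delta_{ij}(q)=\min_{\sigma:\,j\succ_\sigma i}\ell(q,\sigma)-\min_{\sigma:\,i\succ_\sigma j}\ell(q,\sigma).$$
This margin is positive exactly when all optimal rankings put $i$ above $j$. It is continuous and positively homogeneous, and $\Delta_{ij}(\tau q)=-\Delta_{ij}(q)$.

**Definition 2.** Two vectors $q,q'$ *conflict* on $(i,j)$ if

- $q+\tau q=q'+\tau q'$;
- $\Delta_{ij}$ is positive at $q$ and at $q'$, and negative somewhere on the segment between them.

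### 3.1 A conflict forces a bad valley

For a surrogate $\Phi$, let
$$B_{ij}(\Phi)=\Big\{q\in\mathcal Q:\ \Delta_{ij}(q)>0,\ \ \inf_{s_j>s_i}\phi(q,s)<\inf_{s_j=s_i}\phi(q,s)\Big\},$$
and let $B(\Phi)=\bigcup_{i\ne j}B_{ij}(\Phi)$. These sets are Borel, because infima of linear functions are upper semicontinuous.

**Lemma 3.** *Let $\Phi$ be symmetric and calibrated.*

*(i) If $q\in B_{ij}(\Phi)$, then $\phi(q,\cdot)$ has a bad valley whose rankings all have regret at least $\Delta_{ij}(q)$.*

*(ii) Of two distributions that conflict on $(i,j)$, at least one belongs to $B_{ij}(\Phi)$.*

*Proof.* Let $m(q)=\inf_{s_i=s_j}\phi(q,s)$.

(i) The set $\{s:\phi(q,s)<m(q)\}$ avoids the hyperplane $s_i=s_j$ and has a point with $s_j>s_i$. The component of that point lies in $\{s_j>s_i\}$. Its rankings have regret at least $\Delta_{ij}(q)>0$, so it is bad by calibration.

(ii) If $s_i=s_j$, then $\phi(q,s)=\phi(\tau q,\tau s)=\phi(\tau q,s)$. Hence $m(q)$ depends only on $q+\tau q$, and takes one value $m$ on the segment $[q,q']$. Choose $q''$ on this segment with $\Delta_{ij}(q'')<0$. Calibration keeps $\phi(q'',\cdot)$ bounded away from its infimum on $\{s_i\ge s_j\}$. So some $s$ with $s_j>s_i$ has $\phi(q'',s)<m$. By linearity, $\phi(q,s)<m$ or $\phi(q',s)<m$. ∎

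**Example.** For the pairwise disagreement, let $q$ give probabilities $6/9$, $2/9$ and $1/9$ to the single preferences $i\to k$, $k\to j$ and $j\to i$. At $q$, $\frac34q+\frac14\tau q$ and $\frac14q+\frac34\tau q$, the margins are $1/9$, $-1/18$ and $1/18$. The first and last distributions conflict. At one of them, every symmetric calibrated surrogate has a valley whose rankings all have regret at least $1/18$.

### 3.2 Conflicts characterize non-CEU losses

**Theorem 4.** *For a symmetric ranking loss $L$, the following are equivalent.*

*(i) $L$ is not CEU.*

*(ii) There are two conflicting distributions.*

*(iii) There is $c=c(L)>0$ such that every symmetric calibrated surrogate has, on a set of distributions of measure at least $c$, a bad valley whose rankings all have regret at least $c$.*

The proof is in Appendix A. The valleys of [2] are found near distributions with tied optimal rankings, in a neighborhood that shrinks with the calibration constants of the surrogate. A conflict involves no such constants, which is why the bound is uniform.

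## 4 The proportion of distributions with bad valleys

### 4.1 The case of symmetric surrogates for the Average Precision

Let $\mathcal Y=\{0,1\}^n$ and $|y|=\sum_iy_i$. The AP loss is
$$L(y,\sigma)=-\frac1{|y|}\sum_{k=1}^n\frac{y_{\sigma(k)}}k\sum_{k'\le k}y_{\sigma(k')},$$
with a constant value when $y=0$.

**Theorem 5.** *There is a sequence $\varepsilon_n\to0$ such that every symmetric surrogate $\Phi$ calibrated for the AP on $n$ items satisfies*
$$\lambda(B(\Phi))\ge1-\varepsilon_n.$$
*In particular, its inner risk has a bad local valley outside a set of distributions of measure at most $\varepsilon_n$.*

The proof is in Appendix B. It rests on a consequence of Lemma 3: among $N$ pairwise conflicting distributions, at most one lies outside $B(\Phi)$. We describe a configuration of $N+2$ nearly tied items that produces such a family. We then show that a random instance contains this configuration with high probability, and that the $N$ members of the family are equally likely in a Gaussian approximation.

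### 4.2 When the surrogate is not symmetric

**Theorem 6.** *Let $n\ge3$, let $L$ be any task loss, and let $\varepsilon>0$. There is a bounded, Lipschitz, calibrated surrogate, not symmetric in general, with two properties:*

- *it has no bad valley outside a set of distributions of measure at most $\varepsilon$;*
- *for every distribution, every valley has a ranking of regret less than $\varepsilon$.*

The construction joins every two rankings by a path. Complete graphs play a similar role in Banchoff's tight polyhedral surfaces [1].

*Proof.* Choose points $s_\sigma$ with $\operatorname{argsort}(s_\sigma)=\{\sigma\}$, no four of them coplanar. The segments between them meet only at common endpoints. Let $\Gamma$ be their union. For $0<\delta\le\varepsilon$, define on $\Gamma$
$$\Psi\big(y,(1-t)s_\sigma+ts_\nu\big)=(1-t)L(y,\sigma)+tL(y,\nu)+\delta t(1-t).$$
These functions are $\beta$-Lipschitz for some $\beta$. Extend them to $\mathbb R^n$ with the same constant. Let $\Pi$ be the projection onto a closed ball containing $\Gamma$ in its interior. Up to a constant that makes it nonnegative, set
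$$\Phi(y,s)=\Psi(y,\Pi s)+(\beta+1)\operatorname{dist}(\Pi s,\Gamma).$$

From any $s$, move straight to $\Pi s$, then straight to a nearest point of $\Gamma$. The inner risk is constant during the first move and strictly decreases during the second, if it is nontrivial. The inner risk is strictly concave along each edge, so we can continue downhill to a vertex.

The minimizers in the ball are therefore exactly the $s_\sigma$ with $\sigma$ optimal. They are interior to the ball and have distinct coordinates, so compactness gives calibration.

If $\sigma$ has regret at least $\delta$, the inner risk is nonincreasing along the edge from $s_\sigma$ to an optimal vertex. Every valley thus contains a vertex of regret less than $\delta$. A bad valley requires some ranking to have regret in $(0,\delta)$. The set of such $q$ decreases to the empty set as $\delta\to0$, so its measure is at most $\varepsilon$ for small $\delta$. ∎

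## 5 Discussion and conclusion

For the AP, the infimum over calibrated surrogates of the proportion of distributions with bad valleys is zero for every $n\ge3$. Over symmetric calibrated surrogates, it tends to one. This confirms a landscape version of the conjecture of [2] for the AP and symmetric surrogates, and shows that calibration alone does not imply it.

Like [2, Th. 12], these results concern the inner risk. They do not say how often a given algorithm enters a bad valley. The constant of Theorem 4 depends on the loss, and hence on $n$. Theorem 5 gives no rate and no lower bound on regret, since the items it uses are nearly tied and low in the list. Whether it also holds for the ERR and the pairwise disagreement remains open.

## A Proof of Theorem 4

Let $\bar q$ be the uniform distribution on $\mathcal Y$. By symmetry, $\ell(\bar q,\cdot)$ is constant. Two conflicting vectors have the same total mass. Scaling them down and adding a common multiple of $\bar q$ therefore turns them into conflicting distributions in the relative interior of $\mathcal Q$.

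**(i) ⇒ (ii).** Take $q_0$ from Theorem 1. Choose optimal rankings $\sigma,\nu$ in different components, with as few discordant pairs as possible. There are items $i,j$ such that $j$ is immediately above $i$ in $\nu$, while $i\succ_\sigma j$. The ranking $\tau\nu$ is adjacent to $\nu$ and closer to $\sigma$, so it is not optimal. Writing $\Delta=\Delta_{ij}$ and $g(q)=\ell(q,\nu)-\ell(q,\tau\nu)$, we have
$$\Delta(q_0)=0,\qquad g(q_0)<0.$$

Let $e=q^{(i)}-\tau q^{(i)}$. The function $\ell(e,\cdot)$ is negative when $i$ is above $j$ and positive otherwise. Adding a positive multiple of $e$ thus strictly increases $\Delta$. Decompose $q_0+\epsilon e=a+b$, with $\tau a=a$ and $\tau b=-b$. Since $g(a)=0$, a suitable small $\epsilon>0$ gives
$$\Delta(a+b)>0,\qquad g(b)<0,\qquad \Delta(b)\ne0.$$

Choose weights $\beta_l$ that decrease along $\nu$, strictly except that $\beta_i=\beta_j$. Let $a'$ be the average of $\sum_l\beta_lq^{(l)}$ and its image under $\tau$. Its inner risk is $\sum_l\beta_lw(\sigma^{-1}(l))$, so its only optimal rankings are $\nu$ and $\tau\nu$. Hence $\Delta(a'+tb)=tg(b)<0$ for small $t>0$.

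For large $t$, both $\Delta(a+tb)$ and $\Delta(a'+tb)$ have the sign of $\Delta(b)$. So for some $a''\in\{a,a'\}$, the odd function $t\mapsto\Delta(a''+tb)$ has opposite signs at two points $0<t_1<t_2$. Replacing $b$ by $-b$ if necessary, it is positive at $-t_1$ and $t_2$ and negative at $t_1$. Thus $a''-t_1b$ and $a''+t_2b$ conflict.

**(ii) ⇒ (iii).** Let $q,q'$ be interior distributions that conflict on $(i,j)$. There are $c_0>0$ and a ball $V$ of zero-sum vectors such that, for every $\xi\in V$, the distributions $q+\xi$ and $q'+\xi$ conflict and have margins at least $c_0$. By Lemma 3, one of them belongs to $B_{ij}(\Phi)$. Therefore
$$\lambda\big(B_{ij}(\Phi)\cap\{\Delta_{ij}\ge c_0\}\big)\ge\tfrac12\lambda(q+V).$$
Neither $c_0$ nor $V$ depends on $\Phi$, and Lemma 3(i) concludes.

**(iii) ⇒ (i).** If $L$ is CEU, the square loss of Theorem 1 is symmetric, calibrated and convex. It has no bad valley. ∎

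## B Proof of Theorem 5

Throughout, $n$ is large, and "w.h.p." means with probability tending to one. No estimate depends on $\Phi$.

### B.1 Reduction to a Gaussian instance

Write $q=W/\sum_yW_y$ with independent standard exponential variables $W_y$. Then $q$ has law $\lambda$. Put $\chi_A(y)=\prod_{i\in A}(2y_i-1)$ and $\omega(y)=n/(2|y|)$, with $\omega(0)=0$. Define
$$x_A=2^{-n/2}\sum_y(W_y-1)\,\omega(y)\chi_A(y),\qquad |A|\in\{1,2\}.$$
We write these coordinates as $x_i$ and $x_{il}=x_{li}$, call the latter *pair entries*, and set $x_{ii}=0$.

The AP depends only on pairwise statistics, a fact also used in [6]. Suppose that $i,j$ occupy positions $k,k+1$ below a set $S$. For $y\neq0$, exchanging them increases the loss by
$$\frac{(y_i-y_j)(1+\sum_{l\in S}y_l)}{|y|\,k(k+1)}=\frac{(\chi_i-\chi_j)(|S|+2+\sum_{l\in S}\chi_l)}{4|y|\,k(k+1)}.$$
Up to a positive factor and an additive constant, $-\ell(q,\sigma)$ therefore equals
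$$G_x(\sigma)=\sum_{k=1}^{n-1}\frac{F(S_k)}{k(k+1)},\qquad F(S)=(|S|+1)\sum_{l\in S}x_l+P(S),\qquad P(S)=\sum_{\{l,l'\}\subseteq S}x_{ll'},$$
where $S_k=\{\sigma(1),\dots,\sigma(k)\}$. We define conflicts between vectors $x$ as in Definition 2, using the loss $-G_x$ and the action of $\tau$ on indices.

**Lemma 7.** *For each symmetric calibrated $\Phi$, there is a Borel function $\psi$ with values in $[0,1]$ such that:*

*(a) $\sum_k\psi(x^k)\le1$ whenever $x^1,\dots,x^N$ conflict pairwise on the same pair of items;*

*(b) $1-\lambda(B(\Phi))\le C\sqrt{\mathbb E\psi(X)}+o(1)$, where $X$ is standard Gaussian and $C$ is absolute.*

*Proof.* *Step 1: the covariance.* The covariance of $x$ is $\Sigma_{AA'}=\mathbb E_y[\omega^2\chi_{A\triangle A'}]$, for uniform $y$. Let $\bar\chi=\frac1n\sum_i\chi_i$. For $y\ne0$ we have $\omega^2=(1+\bar\chi)^{-2}$. A Taylor expansion on $|\bar\chi|\le1/2$, and Hoeffding's inequality elsewhere, give
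$$\omega^2=1-2\bar\chi+R,\qquad \|R\|_2=O(1/n).$$

The $O(n^2)$ entries of $\Sigma-\mathrm{Id}$ with $|A\triangle A'|\le1$ are thus $O(1/n)$. For $k=2,3,4$, there are $O(n^{k+1})$ entries with $|A\triangle A'|=k$. By symmetry and Parseval's identity, each has square $O(n^{-k-2})$. Hence $\Sigma-\mathrm{Id}$ has bounded Frobenius norm.

Bonami's inequality gives $\|f\|_4\le3\|f\|_2$ for polynomials of degree two on the cube. So the operator norm of $\Sigma-\mathrm{Id}$ is at most $9\|\omega^2-1\|_2=o(1)$. The density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,\mathrm{Id})$ consequently has second moment
$$\det\big(\mathrm{Id}-(\Sigma-\mathrm{Id})^2\big)^{-1/2}=O(1).\tag{1}$$

*Step 2: normal approximation.* Consider a sum of independent centered vectors $Z_y\in\mathbb R^d$ with identity covariance. Lindeberg's method bounds its bounded-Lipschitz distance to the standard Gaussian by $C(d\sum_y\mathbb E\|Z_y\|^3)^{1/3}$. For two isotropic log-concave laws on $\mathbb R^d$, one has $d_{\rm TV}\le C\sqrt{d\,d_{\rm BL}}$ [5].

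Our vector $x$ is log-concave, its dimension is at most $n^2$, and its third moments sum to $O(n^62^{-n/2})$. Its law is therefore within $e^{-\Omega(n)}$ of $\mathcal N(0,\Sigma)$ in total variation.

Fix $i,j$, and let $a=(W+\tau W)/2$ and $x^\pm=(x\pm\tau x)/2$. The vector $x^+$ is a function of $a$. Given $a$, the variables $(W_y-W_{\tau y})/2$, one for each two-element orbit, are independent and uniform on $[-a_y,a_y]$. The vector $x^-$ is a linear function of them.

Each entry of its conditional covariance is a sum of independent terms, with total variance $2^{-n}n^{O(1)}$. Outside an exponentially unlikely event, this covariance is thus exponentially close to its mean, and $\max_y a_y\le n$. The mean is the restriction of $\Sigma$ to the antisymmetric subspace. The same normal approximation now applies conditionally on $a$. It follows that the law of $(a,x^-)$ is within $e^{-\Omega(n)}$ of the product of its marginals.

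*Step 3: the function $\psi$.* Choose a compact set $\mathcal G$ of positive vectors $W$ whose normalizations lie outside $B(\Phi)$, with $\Pr(\mathcal G)\ge1-\lambda(B(\Phi))-1/n$. Let $\mathcal G_{ij}$ be its image under $W\mapsto(a,x^-)$.

For fixed $x$, draw $a$ from its conditional law given $x^+$, and let $\psi_{ij}(x)$ be the probability that $(a,x^-)\in\mathcal G_{ij}$. Set $\psi_{ij}=0$ on the null set of $x^+$ where this conditional law is not supported on the corresponding fiber. Let $\psi=\min_{i\ne j}\psi_{ij}$.

Vectors that conflict on $(i,j)$ share $x^+$. By Lemma 3, for each $a$ in that fiber, at most one of them has $(a,x^-)\in\mathcal G_{ij}$. This proves (a).

By Step 2, every Borel set $E$ satisfies
$$\Pr(W\in\mathcal G,\ x\in E)\le\mathbb E[\psi_{ij}(x)\mathbf 1_E(x)]+e^{-\Omega(n)}.$$
Partitioning according to the pair that attains the minimum gives $\Pr(\mathcal G)\le\mathbb E\psi(x)+o(1)$. Normal approximation, (1) and Cauchy–Schwarz give (b). ∎

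From now on, $x$ is standard Gaussian. Fix $N\ge2$ and put $K=N+2$. Implicit constants may depend on $N$. It suffices to prove that every $\psi$ satisfying (a) has
$$\mathbb E\psi(x)\le1/N+o(1).\tag{2}$$

### B.2 A family of pairwise conflicts

Consider $K$ items $i,j,l_1,\dots,l_N$ at positions $p_g\in[K]$, with cost
$$C(p)=\sum_g\alpha_gp_g+\sum_{\{g,g'\}}x_{gg'}\max(p_g,p_{g'}).$$
The target coefficients are
$$\alpha_j^*=1-\tfrac1{2K},\qquad \alpha_i^*=\tfrac{13}8-\alpha^*_j,\qquad \alpha^*_{l_k}=0.$$
*Pattern $k$* has $x_{il_k}=1$, $x_{jl_k}=-1$, and all other pair entries zero.

**Lemma 8.** *Let $\alpha=\alpha^*$. For each pattern, the best order with $i$ above $j$ beats every order with $j$ above $i$ by at least $1/8$. For the average of two distinct patterns, the reverse holds.*

*Proof.* If $j$ is above $i$, the pair terms have a nonnegative sum. The minimum cost is then $\alpha_i^*+13/8$, attained by starting with $j,i$. For pattern $k$, the order $i,l_k,\dots,j$ costs $\alpha_i^*+3/2$.

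Now average two patterns and suppose that $i$ is above $j$. Each of the two items $l$ involved contributes $-\frac12(p_j-\max(p_i,p_l))_+$. Both maxima are at least 2, and one is at least 3. Thus
$$C(p)\ge\alpha_i^*+\alpha_j^*p_j-\tfrac12(p_j-2)-\tfrac12(p_j-3)_+\ge\alpha_i^*+\tfrac74.\qquad∎$$

Fix $\rho\in(0,1/4)$ so that these comparisons keep a margin of $1/16$ when each $\alpha_g$ moves by at most $\rho$ and the pair entries move by at most $\rho$ in Euclidean norm.

Name the elements of any $K$-set $I\subseteq[n]$ as $i,j,l_1,\dots,l_N$, in increasing order of index. We say that $I$ *matches* if its pair entries are within $\rho$ of a pattern. This has a positive probability independent of $n$. By a second moment bound, w.h.p. $\Omega(n^K)$ sets match.

### B.3 The bottom of an optimal ranking

Let $\Lambda=\log n$ and $\theta=\Lambda^{1/4}$. Call item $i$ *low* if $x_i\le-\theta$. At $\theta+O(1)$, the normal density $\gamma$ is $n^{-o(1)}$, and is smaller than every fixed negative power of $\Lambda$.

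Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the sorted $x_i$, and let $U_s$ contain the items with the $s$ largest values. Call $x$ *regular* if:

- **(R1)** $|x_{il}|\le\Lambda$ and $|\sum_{l\in U_s}x_{il}|\le\Lambda\sqrt s$ for all indices;
- **(R2)** $|P(S)-P(S')|\le\Lambda k\sqrt{|S\setminus S'|}$ whenever $|S|=|S'|=k$;
- **(R3)** $x_{(s-d)}-x_{(s)}\ge d/(s\Lambda)$ whenever $\Lambda^2\le d<s\le n$, and at most $n/\Lambda^4$ items have $x_i\le-\theta/2$.

The vector $x$ is regular w.h.p. For (R1), use Gaussian tails and the independence of $U_s$ from the pair entries. For (R2), there are at most $n^{2k}$ pairs of sets, each failing with probability at most $2e^{-\Lambda^2k/4}$.

For (R3), let $E_k=-\log\int_{x_{(k)}}^\infty\gamma$. By Rényi's representation, the $k(E_k-E_{k+1})$ are independent standard exponentials. W.h.p., any $d\ge\Lambda^2$ consecutive ones sum to at least $d/2$, and the normal hazard rate is at most $\Lambda/2$ on $(-\infty,x_{(1)}]$. This gives the spacing bound. The count follows from Markov's inequality.

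For fixed $(x_i)_i$, regularity is a convex condition on the pair entries.

**Lemma 9.** *If $x$ is regular, every optimal ranking puts all low items at positions greater than $n-n/\Lambda^3$.*

*Proof.* Let $\sigma$ be optimal, $s\ge s_0=\Lambda^{20}$, and $d=|S_s\setminus U_s|$. Suppose that $d\ge s/\Lambda^2$. Move $U_s$ to the front, keeping the order within $U_s$ and within its complement. In each prefix, at most $d$ items outside $U_s$ are replaced by items of $U_s$.

By (R2), the pair terms of $G_x$ lose at most $\Lambda^2\sqrt s$, and no linear term decreases. For $s-d/2\le k\le s$, at least $d/2$ items enter $S_k$. By (R3), at least $d/5$ of them exceed $x_{(s)}$ by $d/(4s\Lambda)$ or more. The linear terms therefore gain at least
$$\frac{d^3}{40s^2\Lambda}\ge\frac{s}{40\Lambda^7}>\Lambda^2\sqrt s,$$
a contradiction. Hence $d<s/\Lambda^2$, and (R1) gives $|\sum_{l\in S_s}x_{il}|\le s$ for all $i$ and all $s\ge s_0$.

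Suppose that a low item $i$ has position $k\le n-n/\Lambda^3$. By (R3), some $j$ at a position $k'>n-n/\Lambda^3$ has $x_j>-\theta/2$. Exchange them. For $k\le s<k'$, the change in $F(S_s)$ is at least $(s+1)\theta/3$ if $s\ge s_0$, and at least $-2\Lambda s$ otherwise.

If $k\ge s_0$, then $G_x$ increases. If $k<s_0$, it increases by at least $\frac\theta3\log\frac n{2s_0}-O(\Lambda\log\Lambda)>0$. Both cases contradict optimality. ∎

For $|T|\le n/2$ and any item $i$, define
$$h_i(T)=x_i+\frac1{n-|T|}\sum_{l\notin T}x_{il}.$$
Suppose that $i$ is immediately above $j$ in an optimal ranking, and that $T$ is the set below both. Comparing with their exchange gives
$$h_i(T)\ge h_j(T).\tag{3}$$
If all pair entries are bounded by $\Lambda$, then
$$|h_i(T)-h_i(T')|\le4\Lambda|T\triangle T'|/n.\tag{4}$$

**Lemma 10.** *Let $x$ be regular, let $T$ consist of low items, and let $z\in\mathbb R$. Suppose that $h_l(T)<z$ for $l\in T$ and $h_l(T)>z$ for $l\notin T$. Suppose also that, for each integer $1\le M\le2n/\Lambda^3$, fewer than $M$ items satisfy $|h_l(T)-z|\le12\Lambda M/n$. Then $T$ occupies the last positions of every optimal ranking.*

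*Proof.* Otherwise, the highest item $i$ of $T$ is above the lowest item $j$ outside $T$. By Lemma 9, the block from $i$ to $j$ has $M\le2n/\Lambda^3$ items.

For $l$ in this block, let $R_l$ be the set below $l$, and put $v_l=h_l(R_l)$. By (3) and (4), $v_l$ decreases by at most $4\Lambda/n$ at each step upward. Since $|R_l\triangle T|\le M$, we also have $|v_l-h_l(T)|\le4\Lambda M/n$. Therefore
$$h_j(T)-12\Lambda M/n\le h_l(T)\le h_i(T)+12\Lambda M/n.$$
As $h_i(T)<z<h_j(T)$, all $M$ items are within $12\Lambda M/n$ of $z$, a contradiction. ∎

### B.4 Finding the configuration in a random instance

Remove items greedily from the bottom. Start with $T_0=\emptyset$, put $z_t=\min_{i\notin T_t}h_i(T_t)$, and add the minimizer to obtain $T_{t+1}$. We ignore ties, which have probability zero.

**Lemma 11.** *W.h.p., for all $t\le n/2$ and $d\ge\Lambda$, no $d$ low items outside $T_t$ have their values $h_i(T_t)$ in an interval of length $\Lambda^3d/n$.*

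*Proof.* Fix a $d$-set $J$ and run the procedure without ever selecting an item of $J$. This run is independent of $(x_i)_{i\in J}$, and it produces $T_t$ whenever $J\cap T_t=\emptyset$.

The normal density is at most $\Lambda^{-4}$ at low values. So $J$ violates the claim at time $t$ with probability at most $d(d/(n\Lambda))^{d-1}$. The union bound gives $\sum_{d\ge\Lambda}n^2\Lambda(e/\Lambda)^d=o(1)$. ∎

Set
$$\kappa=\Lambda^4/n,\qquad m=\lfloor n\Pr(x_1\le-\theta-2)\rfloor,\qquad \bar z_t=\max_{u<t}\big(z_u+4\Lambda(t-u)/n\big).$$
Then $m=n^{1-o(1)}$ and $\Lambda m/n\to0$. If the pair entries satisfy $|x_{il}|\le\Lambda$ and $|\sum_lx_{il}|\le\Lambda\sqrt n$, then (4) gives
$$h_i(T)=x_i+o(1)\quad\text{uniformly for }|T|\le2m.\tag{5}$$

A *trial time* is a multiple of $K+1$ in $[m/2,m]$. It is *admissible* if $\bar z_t\in[-\theta-3,-\theta-1]$ and $\bar z_t\le z_{t-1}+\kappa$. For such a time, write
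$$I=T_{t+K}\setminus T_t,\qquad c=\bar z_t+\kappa,\qquad r=n-t-K.$$
We call it a *site* if:

- $I$ matches;
- $\alpha_g:=r\big(h_g(T_t\cup I)-c\big)$ is within $\rho$ of $\alpha_g^*$ for every $g\in I$;
- $z_{t+K}\ge c+\kappa$.

**Lemma 12.** *W.h.p. there is a site.*

*Proof.* We first show that w.h.p. all trial times are admissible. By (5), $z_u$ is at most the $(u+1)$-th smallest $x_i$, plus $o(1)$. Some item of $T_t$ has $x_i$ at least the $t$-th smallest. So $\bar z_t$ is within $o(1)$ of the $t$-th smallest $x_i$, which is $-\theta-2+o(1)$ uniformly over trial times.

Suppose that $\bar z_t>z_{t-1}+\kappa$, with the maximum attained at $u=t-d$. By (4), $z_{v+1}\ge z_v-4\Lambda/n$, so $d\ge\Lambda^3/8$. The $d$ items of $T_t\setminus T_u$ are low, and their values $h_i(T_u)$ lie in $[z_u,z_u+8\Lambda d/n]$. This contradicts Lemma 11.

Now condition on pair entries that satisfy the two bounds preceding (5) and have $\Omega(n^K)$ matching sets. Condition also on the order and the values $x_i$ of the first $t$ removed items, where $t$ is admissible.

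The remaining $x_i$ are independent normals, conditioned on $h_i(T_u)>z_u$ for all $u<t$. By (4), this conditions $h_i(T_t)$ to exceed a known threshold in $[z_{t-1}-4\Lambda/n,\ \bar z_t]$.

Since $t=o(n)$, there are $\Omega(n^K)$ matching sets $I$ disjoint from $T_t$. For each, consider the event that its $K$ conditions on $\alpha_g$ hold and that every other remaining item has $h_l(T_t)>c+2\kappa$.

Each condition on $\alpha_g$ specifies an interval above the threshold, of probability at least $\rho\gamma(\theta+4)/n$. Each other item fails its condition with probability at most $10\kappa\gamma(\theta)=o(1/n)$. These events are disjoint for different $I$, and by (4) each makes $t$ a site. The conditional probability of a site is thus $\Omega(\gamma(\theta+4)^K)=n^{-o(1)}$.

The outcome is known by the next trial time. There are $n^{1-o(1)}$ trials, so the probability that all are admissible and all fail tends to zero. ∎

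### B.5 Proof of the main bound

For a $K$-set $I$, let $\mathcal R_I$ cyclically permute the $N$ differences $x_{il_k}-x_{jl_k}$. It fixes the sums $x_{il_k}+x_{jl_k}$ and all other coordinates. This is an orthogonal map of order $N$. It preserves $x+\tau x$ and cyclically permutes the patterns.

Let $\mathcal E$ be the event that all pair entries are bounded by $\Lambda$ and there is a site. On $\mathcal E$, set $\mathcal Rx=\mathcal R_Ix$, where $I$ belongs to the first site $t$.

**The map preserves the measure.** Applying $\mathcal R_I$ keeps the pair entries bounded by $\Lambda$. It changes neither $h_l(\cdot)$ for $l\notin I$ nor $h_g(T_t\cup I)$ for $g\in I$. By (4), for $g\in I$ and $u<t$, the new values satisfy
$$h_g(T_u)\ge c-4\Lambda(t-u)/n-O(\Lambda/n)>z_u.$$
So the first $t$ removals, and the outcomes of earlier trials, are unchanged.

During the next $K$ steps, the items of $I$ have values $c+O(\Lambda/n)$, while the other remaining items have values at least $c+\kappa-O(\Lambda/n)$. These steps again remove $I$, and $z_{t+K}$ is unchanged.

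Thus $\mathcal R_I$ maps the part of $\mathcal E$ with first site $(t,I)$ onto itself. Consequently $\mathcal R$ preserves the Gaussian measure on $\mathcal E$. In particular, w.h.p. $x\in\mathcal E$, the conclusion of Lemma 11 holds, and $x,\mathcal Rx,\dots,\mathcal R^{N-1}x$ are all regular. Fix such an $x$.

**The configuration is a block of every optimal ranking.** Let $(u,z)$ be either $(t,c-\kappa/2)$ or $(t+K,c+\kappa/2)$. Up to $O(\Lambda/n)$, the values $h_l(T_u)$ are at most $c-\kappa$ on $T_t$, equal to $c$ on $I$, and at least $c+\kappa$ elsewhere. So $z$ separates $T_u$ from its complement, with no value within $\kappa/3$ of it. By (5), all items of $T_u$ are low.

We claim that, for $1\le M\le2n/\Lambda^3$, fewer than $M$ values are within $\Lambda^2M/n$ of $z$. Otherwise $M\ge\Lambda^2/3$, and the items concerned are low. Lemma 11 shows that fewer than $M/2$ of them are outside $T_u$.

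Hence one of them was removed at step $u-d+1$, for some $d\ge M/2$. By (4), the $d$ items of $T_u\setminus T_{u-d}$ then satisfy
$$z-\Lambda^2M/n-4\Lambda d/n\ \le\ z_{u-d}\ \le\ h_l(T_{u-d})\ \le\ z+4\Lambda d/n.$$
This contradicts Lemma 11 and proves the claim.

Let $x'$ be any convex combination of the $\mathcal R^kx$. It is regular, and its values $h_l(T_u)$ differ from those of $x$ by $O(1/n)$. Lemma 10 applies to $x'$ with both $T_t$ and $T_t\cup I$. Every optimal ranking for $x'$ therefore lists $S=[n]\setminus(T_t\cup I)$ first, then $I$, then $T_t$.

**The orbit conflicts pairwise.** By (5), $x_g=c+o(1)$ for $g\in I$. For $A\subseteq I$, the function $F$ of the instance $x'$ thus satisfies
$$F(S\cup A)=f(|A|)+\sum_{g\in A}\alpha_g+\sum_{\{g,g'\}\subseteq A}x'_{gg'}+o(1)$$
for some function $f$. The weights of these prefixes in $G_{x'}$ are $r^{-2}(1+o(1))$. As a function of the order within $I$, $r^2G_{x'}$ is therefore a constant minus $C(p)$, up to $o(1)$.

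By Lemma 8 and the choice of $\rho$, all optimal rankings put $i$ above $j$ at each $\mathcal R^kx$. They put $j$ above $i$ at the midpoint of any two distinct such vectors. These $N$ vectors share $x+\tau x$, so they conflict pairwise.

Lemma 7(a) now gives $\sum_{k=0}^{N-1}\psi(\mathcal R^kx)\le1$ w.h.p. Taking expectations yields (2), with an error independent of $\psi$. By Lemma 7(b),
$$\limsup_{n\to\infty}\ \sup_\Phi\big(1-\lambda(B(\Phi))\big)\le C/\sqrt N,$$
where the supremum is over symmetric calibrated surrogates. Since $N$ is arbitrary, Theorem 5 follows. ∎
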